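# Cutting Planes for Fault-Tolerant Connected Dominating Sets, with an Approximation Scheme in Disk and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies cutting planes for the vertex-cut formulation of the minimum $k$-connected $d$-dominating set problem, where $k$ is fixed and $d\ge k$. Separating the $r$-robust vertex-cut inequalities is shown to be NP-hard for every fixed $r\ge1$. Nevertheless, in every graph, all valid inequalities with nonnegative integer coefficients and bounded right-hand side can be enforced, up to any fixed relative error, in randomized polynomial time. Hence, for nonnegative weights, the bound of any fixed Chvátal closure can be matched within a factor $1+\varepsilon$, although the formulation has exponentially many constraints.

For unit weights and fixed $d$, the $t$-th closure is shown to have integrality gap $1+O(t^{-1/5})$ in intersection graphs of balls in a minor-free metric. These include disk graphs with arbitrary radii and graphs that exclude a fixed minor. A randomized polynomial-time approximation scheme follows for all fixed $d\ge k$, provided that the balls are given. A key step is a gluing theorem, valid in all graphs, that bounds the cost of making a union of local solutions $k$-connected.

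## 1 Introduction

A wireless network without fixed infrastructure often routes its traffic through a virtual backbone. To survive the failure of some vertices, the backbone should be a *$k$-connected $d$-dominating set* ($k$-$d$-CDS). This is a vertex set that induces a $k$-connected subgraph and contains at least $d$ neighbors of every other vertex.

Buchanan et al. (2015) formulated the minimum $k$-$d$-CDS problem with one variable per vertex and one constraint per vertex-cut. The linear programming (LP) relaxation can be weak. For $k=d=1$, its integrality gap tends to 2 already on cycles. They strengthened it with the $r$-robust vertex-cut inequalities, which extend inequalities of Gendron et al. (2014) and are derived by repeated integer rounding. They left the complexity of separating these inequalities open.

Behind that question lie two broader ones. Can the strength of such rounding arguments be obtained in polynomial time? How much of the gap do they close in the graphs that model wireless networks? Connectivity is the obstacle in both cases. It makes the formulation exponentially large, and it prevents solutions found in different parts of the network from simply being combined. This paper addresses both questions for $d\ge k$.

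### 1.1 Notation and terminology

Throughout, $G=(V,E)$ is a $k$-connected graph on $n$ vertices, and $1\le k\le d\le n$. Open and closed neighborhoods are denoted by $N(\cdot)$ and $N[\cdot]$. The *weight* of a set $S$ under a vector $x$ is $x(S)=\sum_{v\in S}x_v$. A *vertex-cut* is a set whose removal leaves a disconnected graph or at most one vertex. A $k$-$d$-CDS is also called *feasible*, and $\gamma_{k,d}(G)$ is the smallest size of one.

We use the following facts from Buchanan et al. (2015).

- A set is feasible if and only if it is $d$-dominating and has at least $k$ vertices in every vertex-cut. Supersets of feasible sets are feasible.
- The feasible sets correspond to the integer points of the following polytope, which can be separated in polynomial time:
$$P=\{x\in[0,1]^V:\ x(C)\ge k\ \text{ for all vertex-cuts } C,\quad (d-k)x_v+x(N(v))\ge d\ \text{ for all } v\}.$$
- A set $C$ is an *$r$-robust vertex-cut* if it remains a vertex-cut after any $r$ or fewer of its vertices are dropped. The inequality $x(C)\ge k+r$ is then valid.

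An inequality is *valid* if the characteristic vector of every feasible set satisfies it.

**Definition 1.** For a positive integer $b$, a *$b$-inequality* is a valid inequality $a\cdot x\ge b$ with $a\in\mathbb Z_+^V$. The set of points of $[0,1]^V$ that satisfy all $b'$-inequalities with $b'\le b$ is denoted by $Q_b$.

Thus an $r$-robust vertex-cut inequality is a $(k+r)$-inequality.

The *Chvátal closures* of $P$ start with $P^{(0)}=P$. The closure $P^{(t+1)}$ consists of the points satisfying $\alpha\cdot x\ge\lceil\beta\rceil$ whenever $\alpha$ is integral and $\alpha\cdot x\ge\beta$ holds on $P^{(t)}$.

**Definition 2.** A graph $G$ is an *$h$-ball graph* if it has a *representation* of the following kind. There is a connected $K_h$-minor-free graph $H$ with nonnegative edge lengths. Each $v\in V$ has a center $o_v\in V(H)$ and a radius $\rho_v\ge0$. Distinct vertices $u,v$ are adjacent exactly when $\operatorname{dist}_H(o_u,o_v)\le\rho_u+\rho_v$.

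A connected $K_h$-minor-free graph represents itself, with unit lengths and radii $1/2$. The intersection graph of disks in the plane is a 5-ball graph: let $H$ be the plane graph formed by all segments between centers. For rational input, the lengths can be rounded down to polynomially many bits without changing $G$.

### 1.2 Existing results on closures and approximation

For set covering problems with an explicit list of constraints, Bienstock and Zuckerberg (2004, 2006) gave polynomial-size relaxations that satisfy all valid inequalities of bounded pitch. They used them to approximate Chvátal closures of fixed rank.

Fiorini et al. (2021) replaced the list by a monotone Boolean formula. For connectivity constraints this gives relaxations of quasi-polynomial size, and connectivity has no monotone formula of polynomial size (Goldmann and Håstad 1998). Fiorini et al. also asked whether such relaxations have new algorithmic applications, and how strong a few Chvátal rounds are in network design.

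For $k=d=1$, approximation schemes are known in unit disk graphs (Cheng et al. 2003) and graphs of polynomial expansion (Har-Peled and Quanrud 2017). Weighted versions are known in graphs of bounded genus (Cohen-Addad et al. 2016) and, recently, in unit disk graphs (arXiv:2612.22616). Gibson and Pirwani (2010) gave a scheme for domination, without connectivity, in disk graphs.

For general $d\ge k$, the published ratios in unit disk graphs grow with $k$ (Fukunaga 2018, Nutov 2022). We have found no published approximation scheme for $k\ge2$ in disk graphs or planar graphs. The closest result for higher connectivity is that of Neuwohner et al. (2025), who give schemes for smallest $k$-connected spanning subgraphs of planar graphs.

### 1.3 Our contributions

In Section 2, we prove a gluing theorem for arbitrary graphs. A union of local solutions can be made feasible at a cost proportional to the size of the interface between them, with a factor depending only on $k$.

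In Section 3, we show that exact separation of $r$-robust vertex-cut inequalities is NP-hard for every fixed $r\ge1$. We then avoid this obstacle by allowing the separation routine to return other valid inequalities. For fixed $k$, $b$ and $\varepsilon$, a randomized polynomial-time routine cuts off every point that violates a $b$-inequality by more than a fraction $\varepsilon$. The routine also applies to submodular cover problems with polynomially bounded integer values.

In Section 4, we show that $Q_b$ and $P^{(b)}$ have integrality gap $1+O(b^{-1/5})$ in $h$-ball graphs, for unit weights and fixed $h$, $k$ and $d$. Together with Section 3, this gives the approximation scheme. The lower bound is computed from the graph alone, and only the rounding uses the representation.

## 2 A gluing property of $k$-$d$-CDS

Suppose that the problem is solved on several overlapping *pieces* $X_1,\dots,X_q\subseteq V$, each time assuming that all vertices outside the piece are selected. The union of these solutions need not be feasible. This section bounds the cost of repairing it.

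**Definition 3.** A pair $(S,Y)$ with $Y\subseteq S\subseteq V$ is *locally feasible* if the following hold.

1. $S$ is $d$-dominating.
2. $S\cup(V\setminus X_i)$ is feasible for every $i$.
3. Every $v\in S\setminus Y$ with fewer than $k$ neighbors in $Y$ lies in exactly one piece $X_i$ and satisfies $N[v]\subseteq X_i$. Such a vertex is called *interior* to $X_i$.

Adjacent interior vertices are interior to the same piece. Adding a vertex to both $S$ and $Y$ preserves local feasibility.

A *separation* is an ordered partition $(A,C,B)$ of $V$ in which $A$ and $B$ are nonempty and no edge joins them. Its *middle* is the vertex-cut $C$, and its *order* is $|C\cap S|$. The *position* of a vertex is 0, 1 or 2 according as it lies in $B$, $C$ or $A$. The positions of the vertices of $Y$ form the *trace* of the separation. In Lemmas 1–4, the pair $(S,Y)$ is locally feasible.

**Lemma 1.**

*(a) If $M\neq\emptyset$ consists of vertices interior to $X_i$ and $N[M]\ne V$, then $|N(M)\cap S|\ge k$.*

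*(b) In a separation of order less than $k$, both $A$ and $B$ meet $Y$.*

*Proof.* In (a), $N(M)$ is a vertex-cut contained in $X_i$, so the claim follows from condition 2.

For (b), suppose that $A\cap Y=\emptyset$. A vertex of $A\setminus S$ has $k$ neighbors in $S$, not all in $C$, so $A\cap S\ne\emptyset$. A vertex of $A\cap S$ has all its $Y$-neighbors in $C$ and is therefore interior. Let $M\neq\emptyset$ be the set of vertices of $A\cap S$ that are interior to one given piece. Then $N(M)\cap S\subseteq C$ and $N[M]$ misses $B$, contradicting (a). The case of $B$ is symmetric. □

The next lemma rules out long chains of small cuts that would each need their own repair.

**Lemma 2.** *Let $(A_j,C_j,B_j)$, $j=1,\dots,m$, be separations with the same trace and the same order $\ell<k$. Suppose that the position of each vertex is nondecreasing in $j$, and that the sets $C_j\setminus S$ are pairwise disjoint. Then $m\le8k^2$.*

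*Proof.* Suppose that $m>8k^2$. The set $W=(C_1\cup C_m)\cap S$ has at most $2k-2$ vertices, and each changes position at most once. So there is an interval $[p,p']$ of more than $4k$ indices on which no vertex of $W$ moves. By the same argument, this interval contains indices $j-1,j,j+1$ on which no vertex of $W'=(C_p\cup C_{p'})\cap S$ moves.

Every vertex of $S\cap B_1\cap A_m$ is interior. Indeed, it moves and so is not in $Y$. Its neighbors in $Y$ lie in neither $A_1$ nor $B_m$, so they lie in $C_1$, and there are fewer than $k$ of them.

Let $Z=C_p\cap C_{p'}\cap S$ and $M=B_p\cap A_{p'}\cap S$. The vertices of $M$ are interior. A vertex of $W'\setminus Z$ moves within $[p,p']$, so it is not in $W$. It therefore lies in $B_1\cap A_m$ and is interior as well. Note also that all $S$-neighbors of a vertex of $B_p\cap A_{p'}$ lie in $M\cup W'$.

Suppose that $M$ has vertices interior to $X_i$. Applying Lemma 1(a) to the set of these vertices shows that at least $k-|Z|$ vertices of $W'\setminus Z$ are interior to $X_i$. However,
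$$|W'\setminus Z|=2(\ell-|Z|)<2(k-|Z|).$$
So this happens for at most one piece $X_i$.

Now take $v\in C_j\setminus S$. By disjointness, $v\in B_{j-1}\cap A_{j+1}\subseteq B_p\cap A_{p'}$. A neighbor of $v$ in $W'$ lies in neither $A_{j-1}$ nor $B_{j+1}$. It does not move between these indices, so it lies in $C_j$. Since $v$ has at least $k>\ell$ neighbors in $S$, one of them is in $M$. Thus $v\in X_i$.

If $M=\emptyset$, it follows that $C_j\subseteq S$ and $|C_j|<k$, although $G$ is $k$-connected. Otherwise $C_j$ meets $S\cup(V\setminus X_i)$ in only $\ell$ vertices, contradicting condition 2. □

**Lemma 3.** *Suppose that the smallest order of a separation with a given trace is $\ell<k$. Then one can find, in polynomial time, at most $8k^2$ vertices outside $S$ that meet the middle of every separation with this trace and order $\ell$.*

*Proof.* Build a network with nodes $v^-,v^+$ for each $v\in V$. The arc $v^-v^+$ has capacity 1 if $v\in S$ and capacity 0 otherwise. Add arcs of infinite capacity $v^+v^-$ for every $v$, and $u^+v^-$ for every ordered pair of adjacent vertices.

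For $y\in Y$, tie $y^-$ to the source if the position of $y$ is at least 1, and to the sink otherwise. Tie $y^+$ to the source if the position is 2, and to the sink otherwise. All ties have infinite capacity.

By Lemma 1(b), cuts of finite capacity correspond to separations with the given trace. The source side $U$ gives $A=\{v:v^+\in U\}$ and $B=\{v:v^-\notin U\}$, and the capacity equals the order.

Take a maximum flow. Give its residual arcs length 0, and give the arcs $v^-v^+$ with $v\notin S$ length 1. The minimum cuts are those left by no residual arc. The distance $m$ from source to sink is finite, since otherwise $G$ has a vertex-cut of size $\ell$. A shortest path leaves every minimum cut along an arc of length 1. So the $m$ corresponding vertices meet all the required middles.

For $j=1,\dots,m$, the nodes at distance less than $j$ form a minimum cut. These cuts are nested, and each vertex outside $S$ lies in at most one of their middles. Lemma 2 gives $m\le8k^2$. □

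**Lemma 4.** *Let $y_0\in Y$ and $\ell<k$. Suppose that every separation with $y_0\in B$ has order at least $\ell$. Then one can find, in polynomial time, at most $16k^3|Y|$ vertices whose addition to $S$ makes all these orders at least $\ell+1$.*

*Proof.* We keep $S$ fixed and build a set $J\subseteq V\setminus S$, initially empty. Call a separation *open* if $y_0\in B$, its order is $\ell$, and its middle avoids $J$.

Take two open separations whose $A$-sides intersect. The pointwise minimum and maximum of their positions define separations with $y_0\in B$. Each vertex lies in as many of the two new middles as of the two old ones. Both new orders are at least $\ell$, so both new separations are open.

While an open separation exists, choose one that minimizes the sum of the positions on $Y$. Apply Lemma 3 to its trace and add the resulting vertices to $J$. No separation with this trace is open afterwards. The choice takes polynomial time: for each $y\in Y$, the least open separation with $y\in A$ is found by a minimum cut computation in which $J$ has infinite capacity.

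Suppose that $\sigma$ is chosen before $\sigma'$, and that their $A$-sides share a vertex of $Y$. Both were open when $\sigma$ was chosen, and hence so was their minimum. By the choice of $\sigma$, its trace is pointwise at most that of $\sigma'$.

Consequently the chosen sets $A\cap Y$ form a laminar family. They are nonempty by Lemma 1(b), so at most $2|Y|$ distinct sets occur. Choices with the same $A\cap Y$ have strictly increasing sets $C\cap Y$, so there are at most $k$ of them. This gives at most $2k|Y|$ choices, each costing at most $8k^2$ vertices. □

**Theorem 1 (Gluing).** *Let $g=(k+1)(1+16k^3)^{k^2}$. Given a locally feasible pair $(S,Y)$, one can find a $k$-$d$-CDS of size at most $|S|+g(|Y|+1)$ in polynomial time.*

*Proof.* Every vertex added to $S$ is also added to $Y$. First add vertices until $|Y|\ge k+1$, and fix $k$ roots in $Y$. For each root, apply Lemma 4 with $\ell=0,\dots,k-1$. Each of these $k^2$ rounds multiplies $|Y|$ by at most $1+16k^3$, which gives the size bound.

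A remaining separation of order less than $k$ would have a root outside its middle. After exchanging sides if necessary, that root lies in $B$, which is impossible. Any other vertex-cut has at least $n-1$ vertices and so contains at least $k$ vertices of $S$. Hence the final set is feasible. □

## 3 Valid inequalities and their separation

We begin with the question left open by Buchanan et al. (2015).

**Proposition 1.** *Fix $d\ge k\ge1$ and $r\ge1$. Deciding whether a point $x\in P$ violates an $r$-robust vertex-cut inequality is NP-complete, even in split graphs.*

*Proof.* Membership in NP is clear for fixed $r$. Consider an instance of Set Cover with ground set $\mathcal U$, sets $S_1,\dots,S_m$ and budget $s\le m$. Form a clique from the following vertices:

- the elements of $\mathcal U$, each of weight 0;
- a set $B$ of $2k+r$ vertices of weight $1/2$;
- for each $j$, a set $E_j$ of $r(s+2)$ vertices of weight $1/(2(s+1)^2)$;
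- $d+r+1$ further vertices of weight 1.

For each set $J$ of at most $r$ indices, and each set $F$ of at most $r$ clique vertices outside $\mathcal U$, add a vertex of weight 1 with neighborhood
$$\Big(B\cup\bigcup_{j\in J}E_j\cup\Big(\mathcal U\setminus\bigcup_{j\in J}S_j\Big)\Big)\setminus F. \tag{1}$$

Each set (1) has weight at least $k$. A vertex-cut with at least $n-1$ vertices has weight at least $d+r$, and every other vertex-cut contains a set (1). The neighborhood of a clique vertex has weight at least $d$. So the weights form a point $x\in P$.

Let $J^*$ index a cover of size at most $s$. The set $C=B\cup\mathcal U\cup\bigcup_{j\in J^*}E_j$ has weight less than $k+r$. Given $C'\subseteq C$ with $|C'|\le r$, choose at most $r$ indices $J\subseteq J^*$ covering $C'\cap\mathcal U$, and let $F=C'\setminus\mathcal U$. Then $C\setminus C'$ contains (1), and its removal isolates the corresponding vertex. So $C$ is $r$-robust.

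Conversely, let $C$ be $r$-robust with $x(C)<k+r$. After any $r$ or fewer of its vertices are dropped, $C$ still contains a set (1). This forces $B\subseteq C$. It also shows that each $u\in\mathcal U$ lies in some $S_j$ with $|C\cap E_j|\ge r(s+1)$. Each such $j$ contributes at least $r/(2(s+1))$ to $x(C\setminus B)<r/2$. So these sets form a cover of size at most $s$. □

### 3.1 Approximate separation in polynomial time

The positive result holds for a wider class of problems. Definition 1 applies to them without change.

**Definition 4.** A *covering system* on an $n$-element set $V$ is a list of polynomially many conditions on a set $S\subseteq V$, each satisfied by $V$ and each of one of two types.

- **Submodular:** $f(S)=f(V)$. Here $f$ is monotone, submodular and computable in polynomial time, and its values are nonnegative integers bounded by a polynomial in $n$.
- **Connectivity:** $S\cap V'$ is dominating and connected in a given graph $G'$ with vertex set $V'\subseteq V$. A single vertex counts as connected.

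A set is feasible if it satisfies all the conditions.

Both types of condition are preserved under taking supersets. For fixed $k$, the $k$-$d$-CDSs are the feasible sets of a covering system. Take the submodular functions
$$\min\{|S|,k+1\}\qquad\text{and}\qquad\sum_{v\in V}\min\{d,\ d\,|S\cap\{v\}|+|S\cap N(v)|\},$$
and a connectivity condition in $G-Z$ for each set $Z$ with $|Z|<k$.

We use the ellipsoid method in the following standard form (Grötschel et al. 1988, Theorem 6.4.1). Suppose that an oracle either accepts a point of $\mathbb Q^N$ or returns a violated inequality of encoding length at most $\varphi$. Then, with a number of steps and calls polynomial in $N$ and $\varphi$, one finds either an accepted point or a set of returned inequalities with no solution.

The proof below has several ancestors. The induction on $b$ follows Bienstock and Zuckerberg (2004) and Fiorini et al. (2021). The two kinds of disjunction come from the inequalities of Wolsey (1982) and the connector paths of Censor-Hillel et al. (2014). Avoiding an unknown light cut by chance is the idea behind random contraction (Karger and Stein 1996). Here we let the solutions of the disjunctive LPs guide the sampling, until one of these LPs becomes infeasible.

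**Theorem 2 (Approximate separation).** *Fix a positive integer $b$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that, given a covering system, a rational $x\in[0,1]^V$ and $\delta\in(0,1)$, either accepts $x$ or returns a valid inequality violated by $x$. It has the following properties.*

1. *If $a\cdot x<(1-\varepsilon)b'$ for some $b'$-inequality with $b'\le b$, it accepts with probability at most $\delta$.*
2. *Its running time is polynomial in the input size and $\log(1/\delta)$.*
3. *The encoding length of the returned inequality is bounded by a polynomial in $n$ alone.*

*Proof.* Let $\eta=\varepsilon/b$. Call $x$ *$j$-deficient* if $a\cdot x<(1-\eta)^jb'$ for some $b'$-inequality with $b'\le j$. We construct algorithms $\mathrm{Sep}_0,\dots,\mathrm{Sep}_b$ with properties 2 and 3, such that $\mathrm{Sep}_j$ accepts a $j$-deficient point with probability at most $\delta$. Since $(1-\eta)^b\ge1-\varepsilon$, the last one proves the theorem. Algorithm $\mathrm{Sep}_0$ always accepts. Suppose that $\mathrm{Sep}_{j-1}$ has been constructed.

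*Step 1: splitting a point.* A *disjunction* is a list $\Pi$ of at most $n^2$ subsets $\pi\subseteq V$, with numbers $p_\pi\ge0$, such that $\sum_{\pi\subseteq S}p_\pi\ge1$ for every feasible $S$. Consider the system
$$\sum_\pi\lambda_\pi=1,\qquad\sum_\pi y^\pi=x,\qquad0\le y^\pi\le\lambda_\pi\mathbf 1,\qquad y^\pi_v=\lambda_\pi\le p_\pi x_v\quad(v\in\pi). \tag{2}$$
It implies that $\sum_{\pi\ni v}\lambda_\pi\le x_v$ for every $v$.

If $x$ is the characteristic vector of a feasible set $S$, then (2) has a solution. Take $\lambda_\pi$ proportional to $p_\pi$ for $\pi\subseteq S$, zero otherwise, and let $y^\pi=\lambda_\pi x$. This solution also satisfies $\alpha\cdot y^\pi\ge\beta\lambda_\pi$ for every valid inequality $\alpha\cdot z\ge\beta$.

The procedure $\mathrm{Split}(\Pi)$ applies the ellipsoid method to (2), with $x$ fixed. At a solution of (2), it calls $\mathrm{Sep}_{j-1}$ on each point $y^\pi/\lambda_\pi$ with $\lambda_\pi>0$. A returned inequality $\alpha\cdot z\ge\beta$ supplies the cut $\alpha\cdot y^\pi\ge\beta\lambda_\pi$. If all the points are accepted, Split returns $\lambda$.

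Otherwise the method ends with polynomially many cuts that make (2) infeasible. Regard $x$ as a variable in the resulting system. Its projection onto the $x$-space contains all feasible characteristic vectors, but not the given point. By Farkas' lemma, an extreme ray of the projection cone gives a valid inequality violated by that point, and Split returns it. Its encoding length is polynomial in the dimension and the lengths of the rows, and these bounds do not depend on the given point.

*Step 2: the effect of deficiency.* For the analysis, suppose that $a\cdot x<(1-\eta)^jb'$ for a $b'$-inequality with $b'\le j$. Let $C$ be the support of $a$, which the algorithm does not know. Then $x(C)<b$, and $V\setminus C$ is infeasible.

Suppose that Split returns $\lambda$ and that no accepted point is $(j-1)$-deficient. Let $\lambda_\pi>0$, $v\in\pi\cap C$ and $z=y^\pi/\lambda_\pi$. Reducing both $a_v$ and $b'$ by one gives a valid inequality, and $z_v=1$. Hence
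$$a\cdot z\ge1+(1-\eta)^{j-1}(b'-1)\ge(1-\eta)^{j-1}b'.$$
Averaging over $\pi$ shows that
$$\sum_{\pi:\ \pi\cap C=\emptyset}\lambda_\pi>\eta. \tag{3}$$

For each condition of the covering system, we now define a *trial* that builds a random set $T$. Call the trial *decided* once Split returns an inequality or a vector $\lambda$ that fails (3).

**Claim.** With probability at least $\theta=n^{-O(1)}$, the trial is decided or ends with a set $T\subseteq V\setminus C$ that satisfies the condition.

*Step 3: the trial for a submodular condition.* Start with $T=\emptyset$, and repeat the following $m=\lceil(2n/\eta)\ln(2f(V)+2)\rceil$ times. If $f(T)<f(V)$, call Split on the singletons, with
$$p_{\{v\}}=\frac{f(T\cup\{v\})-f(T)}{f(V)-f(T)}.$$
This is a disjunction by submodularity. Then draw at most one element, choosing $v$ with probability $x_v/(2n)$, and add it to $T$.

The probability that no draw lies in $C$ is $(1-x(C)/(2n))^m\ge e^{-bm/n}=n^{-O(1)}$. Condition on this event. The draws remain independent, and each $v\notin C$ now has probability at least $x_v/(2n)$.

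Let $\Phi=f(V)-f(T)$ while the trial is undecided, and let $\Phi=0$ afterwards. By (2) and (3), an undecided step has $\sum_{v\notin C}p_{\{v\}}x_v>\eta$. So each step multiplies the expectation of $\Phi$ by at most $1-\eta/(2n)$. The final expectation is at most $1/2$. Since $\Phi$ is an integer, it is zero with probability at least $1/2$. This proves the claim in this case.

*Step 4: the trial for a connectivity condition.* All neighborhoods are now taken in $G'$. First run Step 3 with $f(T)=|N[T\cap V']|$, and replace $T$ by $T\cap V'$. This is allowed because every feasible set dominates $G'$. Stop if $T$ is not dominating. With probability $n^{-O(1)}$, the trial is decided or $T$ is dominating and avoids $C$.

Next perform up to $\lceil(64/\eta)\ln n\rceil$ rounds, stopping when $G'[T]$ is connected. In a round, for each component $K$ of $G'[T]$, let $\Pi_K$ consist of the following subsets of $V'\setminus T$:

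- singletons $\{v\}$, where $v$ is adjacent to $K$ and to another component;
- edges $\{u,v\}$, where all $T$-neighbors of $u$ lie in $K$, and $v$ is adjacent to another component.

Call $v$ the *head* and $u$ the *tail*. A vertex is a tail for at most one $K$.

With all $p_\pi=1$, the list $\Pi_K$ is a disjunction. Indeed, if $S$ is feasible, then $(S\cap V')\cup T$ is connected. Take a shortest path in it from $K$ to $T\setminus K$. Since $T$ is dominating, the first one or two inner vertices of the path form a member of $\Pi_K$, and they lie in $S$.

Call $\mathrm{Split}(\Pi_K)$ for every $K$, obtaining $\lambda^K$. Make the following choices independently. Each $v\in V'\setminus T$ becomes a *seed* with probability $x_v/2$. Each pair $(K,\pi)$ with head $v$ is *marked* with probability $\lambda^K_\pi/(2x_v)\le1/2$, read as zero if $x_v=0$. Add to $T$ every marked set $\pi$ whose head is a seed.

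Suppose that the trial is still undecided. With probability at least $e^{-b}$, no seed lies in $C$. Condition on this event. Call a pair *good* if $\pi\cap C=\emptyset$, and *bad* if its tail is in $C$ but its head is not. Call $K$ *served* if some good pair $(K,\pi)$ is marked and has a seed as its head.

Fix $K$. For $v\notin C$, let $s_v\le x_v$ be the sum of $\lambda^K_\pi$ over the good pairs with head $v$. If $s_v>0$, the probability that $K$ is served through $v$ is at least
$$\frac{x_v}{2}\big(1-e^{-s_v/(2x_v)}\big)\ge\frac{s_v}{8}.$$
These events are independent, and $\sum_vs_v>\eta$ by (3). So $K$ is served with probability at least $1-e^{-\eta/8}\ge\eta/16$. Consequently, with probability at least $\eta/32$, at least a fraction $\eta/32$ of the components are served.

Let $\mu$ be the sum of the marking probabilities of the bad pairs whose heads are seeds. Each vertex is a tail for at most one component, so $\mathbb E\mu\le x(C)/4\le b/4$. Hence $\mu>16b/\eta$ with probability at most $\eta/64$.

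Thus, with probability at least $\eta/64$, enough components are served and $\mu\le16b/\eta$. This event depends only on the seeds and the marks of good pairs. Given these, no bad pair is added to $T$ with probability at least $e^{-2\mu}$.

Each served component merges with another one, and no new component arises. So, with probability at least the constant $e^{-b}(\eta/64)e^{-32b/\eta}$, the round adds no vertex of $C$ and multiplies the number of components by at most $1-\eta/64$. This holds whatever happened earlier. Multiplying over the $O(\log n)$ rounds proves the claim.

*Step 5: conclusion.* The set $V\setminus C$ fails some condition, and so do all its subsets. By the claim, the trial for that condition is decided with probability at least $\theta$.

A trial makes polynomially many calls to $\mathrm{Sep}_{j-1}$. Choose their error parameter so that the probability of any error is at most $\theta/2$. By Step 2, the trial then returns an inequality with probability at least $\theta/2$.

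Algorithm $\mathrm{Sep}_j$ runs $\lceil(2/\theta)\ln(1/\delta)\rceil$ trials for every condition. It returns the first inequality found, and accepts if there is none. Since $b$ is fixed, all running times and encoding lengths are polynomial. □

### 3.2 Chvátal closures

Part (b) of the next lemma adapts the scaling argument of Bienstock and Zuckerberg (2006). Minima of vectors are taken coordinatewise.

**Lemma 5.**

*(a) $P^{(b)}\subseteq Q_b$.*

*(b) Let $\kappa=1+1/b$. Suppose that $x\in P$ satisfies $\kappa\,a\cdot x\ge b'$ for every $b'$-inequality with $b'\le b$. Then $x^t=\min\{\mathbf 1,\kappa^tx\}$ lies in $P^{(t)}$ for every $t\geq 0$.*

*Proof.* Call a subset of $[0,1]^V$ *monotone* if it is closed under increasing coordinates within the cube. The polytope $P$ is monotone.

(a) Consider a $b$-inequality with coefficients $a$, and let $z\in P^{(b-1)}$. Some $v$ has both $a_v>0$ and $z_v>0$. Otherwise, raising $z$ to 1 outside the support of $a$ would give an integer point of $P$ that violates the inequality. By induction, $a\cdot z-z_v\ge b-1$, which is trivial for $b=1$. So the minimum of $a\cdot z$ over the compact set $P^{(b-1)}$ exceeds $b-1$. One more rounding gives $a\cdot z\ge b$ on $P^{(b)}$.

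(b) Suppose that $P^{(t)}$ is monotone and contains $x^t$. Let $\alpha\cdot z\ge\beta$ hold on $P^{(t)}$, with $\alpha$ integral. Let $O$ be any set containing all $v$ with $\alpha_v<0$. Obtain $a$ from $\alpha$ by setting the entries in $O$ to zero, and put $\beta'=\beta-\alpha(O)$. By monotonicity, $a\cdot z\ge\beta'$ holds on $P^{(t)}$.

Taking $O=\{v:\alpha_v<0\}$ shows that, within the cube, every rounded inequality is implied by one with nonnegative coefficients. Thus $P^{(t+1)}$ is monotone.

Now take $O=\{v:\alpha_v<0\text{ or }x^{t+1}_v=1\}$. It suffices to show that $a\cdot x^{t+1}\ge\lceil\beta'\rceil$, and we may assume that $\beta'>0$. On the support of $a$ we have $x^{t+1}=\kappa x^t\ge\kappa x$. If $\beta'\le b$, the claim follows from the hypothesis on $x$. If $\beta'>b$, then $a\cdot x^{t+1}\ge\kappa\beta'>\beta'+1$. □

**Corollary 1.** *Fix $k$, $t$ and $\varepsilon>0$. Given a $k$-connected graph, $d\ge k$ and weights $w\in\mathbb Z_+^V$, a randomized polynomial-time algorithm finds a point $\hat x$ and polynomially many valid inequalities, with LP value $z$, such that $w\cdot\hat x\le(1+\varepsilon)z$. With probability at least $1-2^{-n}$, the point $\hat x$ lies in $P^{(t)}$, and hence*
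$$z\ge\frac{1}{1+\varepsilon}\min\{w\cdot x:x\in P^{(t)}\}.$$

*Proof.* If the vertices of weight zero form a feasible set, the claim is trivial. Otherwise $w\cdot x\ge1$ is valid. Choose $b$ so that $\kappa=1+1/b$ satisfies $\kappa^{t+1}\le1+\varepsilon$.

For $\zeta=1,\kappa,\kappa^2,\dots$, apply the ellipsoid method to $\{x\in P:w\cdot x\le\zeta\}$. As an additional oracle, use Theorem 2 with tolerance $1/(b+1)$. Stop at the first accepted point $x$. This occurs at the latest when $\zeta\ge w(V)$.

The inequalities from the preceding run, or $w\cdot x\ge1$ if there was none, give $z\ge\zeta/\kappa$. Put $\hat x=\min\{\mathbf 1,\kappa^tx\}$. If no oracle call erred, Lemma 5(b) applies. There are polynomially many calls, so their total error probability can be made at most $2^{-n}$. □

## 4 Approximating the minimum $k$-$d$-CDS problem in ball graphs

In this section, $G$ is an $h$-ball graph with a given representation. We divide a fractional solution into pieces of bounded weight, solve each piece by enumeration, and glue the results. A piece may contain arbitrarily many vertices, so all estimates must be made in terms of weight.

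### 4.1 Dividing a fractional solution

Constants in this subsection depend only on $h$. For $p\in V(H)$, order the vertices $u\in V$ by increasing $\operatorname{dist}_H(p,o_u)-\rho_u$, breaking ties by a fixed order of $V$. An initial segment of such an order is a *prefix*. Each closed neighborhood $N[v]$ is a prefix at $o_v$. The triangle inequality gives the following property.

$(*)$ *If $p'$ lies on a shortest path from $p$ to $o_u$, then every vertex preceding $u$ at $p'$ also precedes $u$ at $p$.*

The next lemma is a Voronoi argument of the kind used by Gibson and Pirwani (2010) and Browne and Chang (2026).

**Lemma 6.** *For every $T\subseteq V$, only $O(|T|)$ two-element sets are intersections of $T$ with a prefix. In particular, the prefixes have bounded VC-dimension.*

*Proof.* The *cell* of $u\in T$ consists of the vertices of $H$ at which $u$ comes first within $T$. By $(*)$, each nonempty cell is connected. Contracting the cells gives a $K_h$-minor-free graph, which has $O(|T|)$ edges (Mader 1967).

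Let $u$ and $w$ be first and second within $T$ at $p$. By $(*)$, a shortest path from $p$ to $o_w$ stays in the cells of $u$ and $w$. So either these cells are adjacent, or $o_w$ lies in the cell of $u$. In the second case $w$ determines $u$. This proves the first statement. A shattered set $T$ therefore satisfies $\binom{|T|}2=O(|T|)$. □

Fix a rational $x\in[0,1]^V$ and $L\ge1$. A prefix is *light* if its weight is at most $L$. The *region* $R_u$ consists of the vertices of $H$ at which $u$ belongs to a light prefix. By $(*)$, each nonempty region is connected.

Let $\Gamma$ be the graph on the vertices with nonempty regions, in which two vertices are adjacent if their regions meet. Every light prefix is a clique of $\Gamma$.

Separators in such region intersection graphs were studied by Lee (2017). We prove directly the weighted statement that we need. The proof combines the sampling of Clarkson and Shor (1989) with the ball growing of Plotkin et al. (1994), run in phases to remove any dependence on $n$.

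**Lemma 7.** *Let $X\subseteq V(\Gamma)$ have weight $m$, where $m/L$ exceeds a sufficiently large constant. In polynomial time, one can partition $X$ into $F,D,U$ so that no edge of $\Gamma$ joins $F$ and $U$, and*
$$x(F),\,x(U)\le\tfrac34m,\qquad x(D)=O\big((L/m)^{1/4}\big)\,m.$$

*Proof.* Sample each $u\in X$ independently with probability $x_u/(2L)$. An edge $uw$ of $\Gamma[X]$ lies in a light prefix. The sample meets this prefix in exactly $\{u,w\}$ with probability at least $x_ux_w/(8L^2)$. By Lemma 6, the sum of $x_ux_w$ over all edges of $\Gamma[X]$ is therefore $O(Lm)$.

Put $\xi=(L/m)^{1/4}$ and $\Delta=L/\xi$. Initially, let $D$ consist of the vertices of weight zero and those whose closed neighborhood in $\Gamma[X]$ weighs more than $\Delta$. By the preceding bound, $x(D)=O(\xi m)$. Let $U=X\setminus D$ and $F=\emptyset$. We write $N_U$ for neighborhoods in $\Gamma[U]$.

The procedure runs in phases, with $\delta=\Delta,\Delta/2,\Delta/4,\dots$, and stops as soon as $x(U)\le m/2$. At the start of a phase, no edge joins $F$ and $U$, and $x(N_U[w])\le\delta$ for all $w\in U$. Let $U_0$ be the set $U$ at that time.

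During the phase we keep a list of *branch sets*, initially empty, with two properties.

- The branch sets are disjoint, connected and pairwise adjacent subsets of $V(H)$, and they meet no region of a vertex of $U$. In particular, there are fewer than $h$ of them.
- Every vertex of $F$ with a neighbor in $U$ belongs to $U_0$, and its region meets a branch set.

If $w\in U$ is adjacent to $u\in F$, one can walk inside $R_u$ from $R_w$ until a branch set is first met. For a branch set $B$, let $A(B)$ be the set of $w\in U$ for which some such walk ends in $B$. Repeatedly apply the first of the following rules that is applicable.

1. If some $A(B)$ weighs at most $\xi\delta/2$, move $A(B)$ to $D$ and discard $B$.
2. If no $w_0\in U$ has $x(N_U[w_0])>\delta/2$, end the phase.
3. Choose such a $w_0$. Grow breadth-first balls in $\Gamma[U]$ around $N_U[w_0]$ and around each $A(B)$. If a ball $W$ has $x(W)\le x(U)/2$ and $x(N_U(W))\le\xi x(W)$, move $W$ to $F$ and $N_U(W)$ to $D$.
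4. Otherwise, create a branch set as described next.

In rule 4, each ball starts with weight greater than $\xi\delta/2$. It therefore exceeds weight $x(U)/2$ within $\ell=\lceil\log_{1+\xi}(m/(\xi\delta))\rceil$ steps. So $w_0$ is joined to each $A(B)$ by a path of at most $2\ell+2$ vertices in $\Gamma[U]$.

The new branch set is the union of $R_{w_0}$, the regions along these paths, and one walk from the end of each path to the corresponding $B$, without its last vertex. It is connected, disjoint from the old branch sets, and adjacent to each of them. Move to $F$ all vertices of $U$ whose regions meet it. These include $N_U[w_0]$.

The rules preserve both properties. For rule 1, note that every walk from a remaining vertex of $U$ ends in a branch set other than $B$. When a phase or the whole procedure ends, move to $D$ all vertices of $F$ that have a neighbor in $U$.

We now bound $x(D)$. Charge each use of rule 1 to the weight, greater than $\delta/2$, that left $U$ when $B$ was created. Then rules 1 and 3 together add at most $\xi m$.

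Each branch set is covered by $O(\ell)$ regions of vertices of $U_0$. So the vertices of $U_0$ whose regions meet it weigh $O(\ell\delta)$. For $\delta=2^{-j}\Delta$, using $L=\xi^4m$, we have
$$\ell\delta=O\big(2^{-j}\xi^2m\,(j+\log(1/\xi))\big)=O\big(2^{-j}(j+1)\,\xi m\big).$$
Hence the ends of all phases together add $O(\xi m)$.

Before the last step, $x(F)\le m-x(U)$ and $x(U)>m/2$. Rule 3 adds at most $x(U)/2$ to $F$, and rule 4 adds $O(\xi m)\le m/4$. So finally $x(F)\le3m/4$.

Rules 3 and 4 shrink $U$, and rule 1 is used at most once per branch set. Moreover, $\delta$ cannot fall below the smallest positive entry of $x$ while $U$ is nonempty. So the running time is polynomial. □

Recursion now gives a division in the sense of Frederickson (1987).

**Lemma 8.** *There is a constant $c$ such that, for every $M\ge cL$, one can find in polynomial time pieces $X_1,\dots,X_q$ of weight at most $M$ with the following properties. Every light prefix lies in a piece. If $D^*$ is the set of vertices lying in more than one piece, then*
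$$\sum_ix(X_i\cap D^*)=O\big((L/M)^{1/4}\big)\,x(V).$$

*Proof.* Start with $V(\Gamma)$. While a piece has weight $m>M$, apply Lemma 7 and replace it by $F\cup D$ and $U\cup D$. Every clique of $\Gamma$ remains inside a piece. For large $c$, each new piece weighs at most $4m/5$. So the recursion has depth $O(\log n)$ and produces polynomially many pieces.

The two new pieces together weigh $(1+O((L/m)^{1/4}))m$. Weights decrease geometrically along each branch, so the total weight grows by a factor of at most
$$\prod_{j\ge0}\Big(1+O\big((4/5)^{j/4}(L/M)^{1/4}\big)\Big)=1+O\big((L/M)^{1/4}\big).$$
A vertex $v$ lying in $s\ge2$ pieces contributes $(s-1)x_v$ to this increase. It contributes $sx_v\le2(s-1)x_v$ to the sum in the lemma. □

Prefixes that are not light can be served separately at small cost.

**Lemma 9.** *If $L/d$ exceeds a sufficiently large constant, one can find in polynomial time a set $Y_0$ of size $O(d\,x(V)/L)$ that has at least $d$ vertices in every prefix of weight greater than $L$.*

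*Proof.* Apply Lemma 8 with $L+1$ in place of $L$, and with $M=c(L+1)$. A prefix of weight greater than $L$ contains a prefix with weight in $(L,L+1]$, which lies in a piece. The pieces have total weight $O(x(V))$, so only $O(x(V)/L)$ of them weigh more than $L$.

A weighted set system of bounded VC-dimension has a set of bounded size meeting all members that carry a fixed fraction of the total weight (Haussler and Welzl 1987). By Lemma 6, there is thus a constant $s$ with the following property. Every subset $X'$ of a piece contains at most $s$ vertices that meet every prefix having weight at least $L/2$ within $X'$. They can be found by enumeration.

From each piece of weight greater than $L$, take $d$ such sets in succession, deleting each before choosing the next. The deleted weight is at most $ds\le L/2$. So every prefix of weight greater than $L$ inside the piece is met $d$ times. □

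### 4.2 Rounding and the approximation scheme

**Theorem 3 (Strength of the closures).** *Fix $h$ and $d\ge k\ge1$. There are constants $b_0$ and $c_0$ such that, for every $k$-connected $h$-ball graph $G$, every $b\ge b_0$ and every $x\in Q_b$,*
$$\gamma_{k,d}(G)\le(1+c_0b^{-1/5})\,x(V).$$
*In particular, this holds for every $x\in P^{(b)}$. For fixed $b$, a $k$-$d$-CDS within this bound can be found in polynomial time from a rational $x$ and a representation of $G$.*

*Proof.* Coefficients larger than $b$ can be reduced to $b$, so $Q_b$ is a rational polytope. We may therefore assume that $x$ is rational. We use the following observation.

$(**)$ *If $a\in\mathbb Z_+^V$ and $a\cdot x<b$, then some feasible set $S$ has $a(S)\le a\cdot x$.*

Otherwise $a\cdot z\ge\lfloor a\cdot x\rfloor+1$ would be a valid inequality, with right-hand side at most $b$, that $x$ violates.

If $x(V)<b$, then $(**)$ gives a feasible set of size at most $x(V)$, which can be found by enumeration. So assume that $x(V)\ge b$.

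Let $g$ be the constant of Theorem 1, and put $M=b/(g+2)$ and $L=\lfloor M^{1/5}\rfloor$. For large $b_0$, Lemmas 8 and 9 apply. They give pieces $X_i$, their overlap $D^*$, and a set $Y_0$.

Define the vector $a^i$ to be 1 on $X_i\setminus D^*$, to be $g+1$ on $X_i\cap D^*$, and to be 0 elsewhere. The larger coefficient pays in advance for gluing. We have $a^i\cdot x\le(g+1)M<b$. By $(**)$ and closure under supersets, there is a set $S_i\subseteq X_i$ such that
$$S_i\cup(V\setminus X_i)\text{ is feasible}\qquad\text{and}\qquad a^i(S_i)\le a^i\cdot x.$$
It has fewer than $b$ vertices and can be found by enumeration. Put
$$S=Y_0\cup\bigcup_iS_i,\qquad Y=Y_0\cup(S\cap D^*).$$

We check that $(S,Y)$ is locally feasible. Condition 2 holds because $S\supseteq S_i$.

For condition 1, let $v\notin S$. If $N[v]$ is not light, then $v$ has $d$ neighbors in $Y_0$. Otherwise $N[v]$ lies in a piece $X_i$, and the feasibility of $S_i\cup(V\setminus X_i)$ gives $v$ at least $d$ neighbors in $S_i$.

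For condition 3, let $v\in S\setminus Y$ have fewer than $k$ neighbors in $Y$. Then $N[v]$ is light and lies in a piece. Since $v\notin D^*$, no other piece contains $v$.

Theorem 1 now gives a feasible set of size at most
$$\begin{aligned}|S|+g|Y|+g&\le(g+1)|Y_0|+\sum_ia^i(S_i)+g\\&\le(g+1)|Y_0|+x(V)+(g+1)\sum_ix(X_i\cap D^*)+g\\&\le\Big(1+O(1/L)+O\big((L/M)^{1/4}\big)+g/b\Big)\,x(V).\end{aligned}$$
The constants now depend on $h$, $k$ and $d$, and the last factor is $1+O(b^{-1/5})$. The statement about $P^{(b)}$ follows from Lemma 5(a). □

**Corollary 2 (Approximation scheme).** *Fix $h$, $d\ge k\ge1$ and $\varepsilon>0$. Given a $k$-connected $h$-ball graph with a representation, a randomized polynomial-time algorithm finds a $k$-$d$-CDS of size at most $(1+\varepsilon)\gamma_{k,d}(G)$, with probability at least $1-2^{-n}$. This applies to disk graphs given by their disks, and to $K_h$-minor-free graphs without further input.*

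*Proof.* Assume that $\varepsilon\le1$, and choose $b\ge b_0$ with $c_0b^{-1/5}\le\varepsilon/3$. With the stated probability, Corollary 1 gives a point $\hat x\in P^{(b)}$ with $\hat x(V)\le(1+\varepsilon/3)\gamma_{k,d}(G)$. Round it by Theorem 3. □

## 5 Conclusion

This paper examines how far integer rounding strengthens the vertex-cut formulation when $k$ is fixed and $d\ge k$. The $r$-robust vertex-cut inequalities are hard to separate exactly, but a much larger class can be enforced approximately in every graph. For unit weights and fixed $d$, this class brings the integrality gap arbitrarily close to 1 in disk graphs and minor-free graphs. The exponents and constants are large, and we make no claim about practical running times.

Several questions remain open.

- **Weights.** Corollary 1 allows nonnegative weights, but Theorems 1 and 3 count vertices. Does Theorem 3 hold for all nonnegative weights?
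- **The rate of convergence.** On a cycle with $k=d=1$, every set $V\setminus\{v\}$ is feasible, so the constant vector $b/(b+1)$ lies in $Q_b$. The worst-case error of $Q_b$ in that case is therefore between $\Omega(1/b)$ and $O(b^{-1/5})$. What is its true order?
- **The robust inequalities alone.** Theorem 3 uses inequalities with two different positive coefficients. We do not know how much of the gap the $r$-robust vertex-cut inequalities close by themselves.
- **Stronger separation.** Can Theorem 2 be made deterministic, or hold with $\varepsilon=0$? Can $k$ be part of the input?
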